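\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\adom}{\mathit{adom}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\init}{\mathit{init}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\lB}{\mathsf{B}}
\newcommand{\Un}{\mathrel{\mathsf{U}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\AEXP}{\mathrm{2AEXP}_{\mathrm{pol}}}

\title{Verification of Artifact Systems with Unbounded Read-Only Lists:\\
A Trichotomy for Common Knowledge}
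\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Lomuscio and Patrizi proved that a uniform artifact-centric multi-agent system with bounded states can be checked against the first-order temporal-epistemic logic FO-CTLK on a finite abstraction. We determine how far this extends when the working data stay bounded, but the system also holds read-only relations of unbounded size, each visible to some of the agents. One binary relation of this kind makes verification undecidable, so we consider unary ones, called \emph{lists}. As in the original semantics, knowledge is observational and common knowledge ranges over all agents.

We classify every fixed assignment of \emph{views}, that is, sets of lists, to agents. Finite abstractions exist for all programs and specifications exactly when the views form a chain. If some view is contained in all the others, model checking is EXPSPACE-complete. If no view is, model checking is undecidable when the hypergraph of views is 3-colourable, and polynomial-time equivalent to Presburger arithmetic when it is not. The complexity bounds take the bound on the working data in unary.
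\end{abstract}

\section{Introduction}

An artifact system is a business process whose state is a relational database. Belardinelli, Lomuscio and Patrizi (2013), henceforth BLP, added agents to this picture, and specified the resulting systems in FO-CTLK, a first-order logic of branching time, knowledge and common knowledge. Their main theorem has two hypotheses. The system must be \emph{uniform}, that is, insensitive to renaming of data, and \emph{bounded}, that is, no state may hold more than $b$ values. It then has a finite abstraction with a domain of linear size (BLP, Theorem~4.13), and checking such abstractions is EXPSPACE-complete (BLP, Theorem~5.1).

Declarative programs are uniform automatically, so boundedness is the hypothesis that restricts the user. This paper asks whether it can be dropped for the part of the database that never changes.

\subsection{Artifact Systems with Private Background Data}

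The question arises from BLP's order-to-cash scenario. There a customer and a supplier each own a static table, and two of the specifications ask whether these tables remain secret. But a system in their sense has one initial state. A table that is never updated is then the same in all reachable states, and its content is common knowledge. To express that the supplier does not know the customer's table, the system must have an initial state for each possible table. Unless the size of the table is capped in advance, such a system is unbounded.

We therefore study systems with bounded working data and unbounded read-only data. If a read-only relation has arity two or more, already first-order specifications are undecidable (Trakhtenbrot, 1950). This leaves unary relations, or \emph{lists}. Each agent sees some of the lists, its \emph{view}. We call the family of views \emph{3-colourable} if the lists can be given three colours so that every view contains two lists of different colours. For each fixed family of views we prove the following.

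\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Views & Finite abstractions & Model checking FO-CTLK\\
\hline\hline
a chain under inclusion & always, linear domain & EXPSPACE-complete\\
a least view, but not a chain & not always & EXPSPACE-complete\\
no least view, not 3-colourable & not always & equivalent to Presburger arithmetic\\
no least view, 3-colourable & not always & undecidable\\
\hline
\end{tabular}
\end{center}

For example, take four lists and six agents, one for each pair of lists. Model checking is decidable, because the complete graph on four vertices is not 3-colourable. If any one agent is removed, it becomes undecidable. Common knowledge is solely responsible for this: without it the problem is in EXPSPACE for every family of views.

Colourings enter for the following reason. Common knowledge is reachability along chains of indistinguishable states. A number can be carried along such a chain as the size of a set of values, provided that every agent can recognise the set. To carry two numbers, every agent must tell apart three kinds of value: those of the first set, those of the second, and those on no list. A list can separate one kind from the other two in three ways, and these are the three colours. The main work lies in the converse: without a colouring, no program can make a chain carry more than one number.

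\subsection{Related Work}

The decidability results of BLP, of Bagheri Hariri et al.\ (2013) and of Calvanese et al.\ (2018) bound the whole state. Belardinelli and Lomuscio (2013) show that boundedness without uniformity is not enough.

The closest work on dropping boundedness is by Lomuscio and Michaliszyn (2014). They consider FO-CTL over unbounded \emph{writable} relations, and obtain decidability for one unary relation and undecidability for two unary relations or one binary relation. Our lists are read-only, but there may be any number of them, next to bounded relations of any arity, and the logic is epistemic. Deutsch et al.\ (2009) and Boja\'nczyk, Segoufin and Toru\'nczyk (2013) verify systems over all instances of a read-only database. They restrict the use of quantifiers, treat linear-time or emptiness questions, and have no agents.

Several ingredients of our proofs have precedents. Van der Meyden (1998) simulates machines by chains of indistinguishability. His unbounded storage is the history of agents with perfect recall, whereas our agents remember nothing beyond their local state. Ferrarotti, Van den Bussche and Virtema (2018) show that transitive closure over sets can count. That a deterministic machine may be run in both directions without harm goes back to Post (1947). Periodicity, and the coding of bit strings by residues, are established tools for one-counter systems (G\"oller \& Lohrey, 2013). Classifying information architectures by decidability is familiar from distributed synthesis (Finkbeiner \& Schewe, 2005). We know of no earlier classification of views over static data, and of no earlier link between common knowledge over such data and 3-colourability.

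\subsection{Scheme of the Paper}

Section~\ref{sec:model} defines the systems and describes their states up to isomorphism. Section~\ref{sec:abs} settles the existence of finite abstractions. Section~\ref{sec:upper} gives the decision procedures. Section~\ref{sec:lower} gives the matching lower bounds and states the trichotomy (Theorem~\ref{th:main}). Section~\ref{sec:scen} returns to the order-to-cash scenario, and Section~\ref{sec:concl} concludes.

\section{Artifact Systems with Read-Only Lists}\label{sec:model}

Fix a countably infinite domain $U$ and a finite set $\Con\subseteq U$ containing all constants used in programs and specifications. An instance $d$ of a relational schema interprets each symbol as a finite relation over $U$. Nullary symbols serve as flags. We write $\adom(d)$ for the set of values occurring in $d$. Following BLP, $d\oplus d'$ interprets unprimed symbols as in $d$ and primed symbols as in $d'$.

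\subsection{Architectures and Programs}

\begin{definition}[Architecture]
An \emph{architecture} is a tuple $\Ar=\tup{\Gamma,V_1,\dots,V_n}$, where $n\geq1$, $\Gamma$ is a finite set of unary relation symbols, called \emph{lists}, and $V_i\subseteq\Gamma$ is the \emph{view} of agent $i$. A view is \emph{least} if it is contained in every view. The architecture is \emph{3-colourable} if some map $\Gamma\to\{1,2,3\}$ takes at least two values on every view.
\end{definition}

In particular, an architecture in which some view has fewer than two lists is not 3-colourable. We put $\Gamma_0=\bigcap_iV_i$ and $\gamma=2^{|\Gamma|}$.

A \emph{profile} is a set $c\subseteq\Gamma$, and its \emph{trace} on $V\subseteq\Gamma$ is $c\cap V$. We present an instance of $\Gamma$ as a \emph{catalogue}: a map $\chi$ that sends each value to the set of lists containing it. All but finitely many values have profile $\emptyset$. A set of profiles is \emph{separated} if its members have pairwise different traces on every view.

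\begin{lemma}\label{lem:col}
$\Ar$ is 3-colourable iff there is a separated set $\{\emptyset,c_1,c_2\}$ of three profiles.
\end{lemma}
\begin{proof}
Given a colouring, let $c_1$ consist of the lists coloured $1$ or $3$, and $c_2$ of those coloured $2$ or $3$. Any two lists of different colours together distinguish all three of $\emptyset,c_1,c_2$.

Conversely, give colour $1$ to $c_1\setminus c_2$, colour $2$ to $c_2\setminus c_1$, and colour $3$ to all other lists. Each view contains a list on which $c_1$ and $c_2$ differ; by symmetry, say it has colour $1$. The view also contains a list of $c_2$, which has colour $2$ or $3$.
\end{proof}

\begin{definition}[Program]
A \emph{program} over $\Ar$ is a tuple $\Pi=\tup{\D_0,\dots,\D_n,b,\init,\theta}$. The $\D_i$ are the pairwise disjoint \emph{working schemas} of the environment ($i=0$) and the agents, with union $\D$. The number $b\geq1$ is the \emph{bound}. Finally, $\init$ and $\theta$ are first-order sentences over $\Gamma\cup\D$ and $\Gamma\cup\D\cup\D'$ respectively.
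\end{definition}

\begin{definition}[Induced System]
A \emph{state} is a pair $(\chi,d)$ of a catalogue and a $\D$-instance with $|\adom(d)|\leq b$. It is \emph{initial} if $(U,\chi,d)\models\init$. There is a transition $(\chi,d)\to(\chi,d')$ if $(U,\chi,d\oplus d')\models\theta$, and a state with no such transition is given a loop. The system $\Sy$ \emph{induced} by $\Pi$ consists of the set $\St$ of states reachable from initial states. For $s,s'\in\St$ and $1\leq i\leq n$, we write $s\sim_is'$ if $s$ and $s'$ agree on all relations in $V_i\cup\D_i$.
\end{definition}

Quantifiers in $\init$ and $\theta$ range over $U$; active-domain quantifiers are obtained by relativisation. This format covers BLP's artifact-centric programs that leave $\Gamma$ unchanged and keep their other data $b$-bounded. One takes for $\theta$ the disjunction, over joint actions, of their transition conditions, with the parameters existentially quantified. The system $\Sy$ is invariant under permutations of $U$ that fix $\Con$ pointwise, which is the property that uniformity expresses.

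Nothing depends on the freedom to choose $\init$. One can instead start from all catalogues with empty working data, and let the first transition establish $\init$ and raise a flag $\mathit{on}$ held by every agent. A specification $\varphi$ then becomes $AX(\mathit{on}\to\varphi)$.

\subsection{Model Checking}

The formulas of FO-CTLK are built from equalities and atoms over $\Gamma\cup\D$ by
\[
\neg\varphi\mid\varphi\to\varphi\mid\forall x\,\varphi\mid AX\varphi\mid A(\varphi\Un\varphi)\mid E(\varphi\Un\varphi)\mid K_i\varphi\mid C\varphi\qquad(1\leq i\leq n).
\]
The semantics is that of BLP. A formula is evaluated at a state $s\in\St$ under an assignment $\sigma$ of values to variables. Quantifiers range over $\adom(s)$, the values that are on a list or in a working relation of $s$. Modal operators keep $\sigma$ fixed. The temporal operators are those of CTL, $K_i$ ranges over the $\sim_i$-class of $s$, and $C$ ranges over its class under the transitive closure $\sim$ of $\bigcup_i\sim_i$. We write $\bar K_i=\neg K_i\neg$ and $\bar C=\neg C\neg$. A sentence is true in $\Sy$ if it holds at all initial states.

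\begin{definition}[Model Checking]
For a fixed architecture $\Ar$, the problem $\MC(\Ar)$ asks, given a program over $\Ar$ and an FO-CTLK sentence $\varphi$, whether $\varphi$ is true in the induced system. The bound and the arities are written in unary.
\end{definition}

Let $\AEXP$ be the class of problems decided by alternating Turing machines in doubly exponential time with polynomially many alternations. Completeness refers to polynomial-time many-one reductions. Besides textbook facts we use two published results.
\begin{itemize}
\item Presburger arithmetic, the first-order theory of $(\mathbb N,+)$, is $\AEXP$-complete (Berman, 1980; this form follows from his by padding).
\item Reachability between two configurations of a one-counter automaton with zero tests is in NP, when counter values and updates are written in binary (Haase et al., 2009).
\end{itemize}

\subsection{Isomorphisms and Descriptions}\label{sec:desc}

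Fix a program and a set of $k$ variables. Let $\rho$ be the larger of the quantifier ranks of $\init$ and $\theta$, and put
\[
t=|\Con|+2b+k+\rho .
\]
A \emph{point} $(\chi,d,\sigma)$ is a state with an assignment to the $k$ variables. Its successors, predecessors and $\sim_i$-neighbours are obtained by changing the state and keeping $\sigma$. Its \emph{$x$-variants} are obtained by changing $\sigma(x)$ to a value in the active domain of the state.

\begin{definition}[Description]
The \emph{named values} of a point $(\chi,d,\sigma)$ are those in $\Con$, in $\adom(d)$, or in the range of $\sigma$. Its \emph{head} $h$ is the isomorphism type of the $(\Gamma\cup\D)$-structure on the named values, with the constants and the values of the variables distinguished. Its \emph{count vector} $v$ is given by $v_c=|\chi^{-1}(c)|$ for $c\neq\emptyset$. Its \emph{description} is $(h,v)$.
\end{definition}

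Two points have the same description iff a permutation of $U$ fixing $\Con$ pointwise maps one to the other. Let $\R$ be the set of descriptions of points whose state is reachable. Each formula in the $k$ variables then defines a set $\sem\varphi\subseteq\R$. The next lemma says that time and quantification see the counts only up to $t$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $p=(\chi,d,\sigma)$ and $p'=(\chi',d',\sigma')$ have descriptions $(h,v)$ and $(h,v')$, with $\min(v,t)=\min(v',t)$ coordinatewise. Let $U'\subseteq U$ contain the named values of $p'$, all values listed in $\chi'$, and at least $t$ values of profile $\emptyset$ under $\chi'$. Then:
\begin{enumerate}
\item $p$ is initial iff $p'$ is;
\item for each successor, predecessor or $x$-variant of $p$ there is one of $p'$ with the same head and with named values in $U'$;
\item if $p$ is reachable, then $p'$ is reachable by a run whose working data lie in $U'$.
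\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be an isomorphism between the named parts of $p$ and $p'$, and let $d_1$ be any instance with at most $b$ values. The named values of $p$ and $\adom(d_1)$ together number at most $t-\rho$. So $f$ extends to them as a profile-preserving injection into $U'$.

For each profile, the numbers of values of $U$ outside the domain of $f$ (under $\chi$) and outside its range (under $\chi'$) are equal or both at least $\rho$. These values occur in no working relation. Hence Duplicator wins the $\rho$-round Ehrenfeucht--Fra\"iss\'e game on $(U,\chi,d,d_1)$ and $(U,\chi',d',f(d_1))$, by following $f$ and otherwise matching profiles.

This proves (1), and (2) for transitions given by $\theta$. By symmetry, with $U$ in place of $U'$, the point $p$ has a $\theta$-successor iff $p'$ has one, so the added loops transfer too. For an $x$-variant, extend $f$ by a single value. Item (3) follows by applying (2) backwards along a run, and then (1).
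\end{proof}

For fixed $v$, the heads $h$ with $(h,v)\in\R$ form a finite structure $F_v$ under the successor and variant relations. By the lemma, $F_v$ depends only on $\min(v,t)$. A head has exponential size. The game above shows that $\init$ and $\theta$ can be evaluated on a domain of at most $\gamma t$ values. So the relations of $F_v$ are decidable in exponential space, and by Savitch's theorem so is membership in $\R$.

Knowledge, in contrast, sees exact counts. Let $h|_i$ be the restriction of $h$ to the relations in $V_i\cup\D_i$ and to the values named by constants, by variables, or in $\D_i$. For $\emptyset\neq e\subseteq V_i$ put $(\pi_iv)_e=\sum_{c\cap V_i=e}v_c$. For members of $\R$ define
\[
(h,v)\sim_i(h',v')\quad\text{iff}\quad h|_i=h'|_i\text{ and }\pi_iv=\pi_iv'.
\]

\begin{lemma}\label{lem:epi}
A reachable point with description $(h,v)$ has a $\sim_i$-neighbour with description $(h',v')$ iff $(h,v)\sim_i(h',v')$.
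\end{lemma}
\begin{proof}
The forward direction is immediate. Conversely, take points $p,p'$ with these descriptions. Each trace on $V_i$ is carried by equally many values in both, the empty trace by infinitely many. So an isomorphism witnessing $h'|_i=h|_i$ extends to a trace-preserving permutation of $U$. The image of $p'$ under it is the required neighbour.
\end{proof}

Formulas can therefore be evaluated directly on $\R$.

\section{Finite Abstractions}\label{sec:abs}

We first determine when BLP's abstraction theorem itself survives. The obstruction is a pair of agents each of whom thinks that the other's list may be longer.

\begin{theorem}\label{th:noabs}
Suppose that $\Ar$ has two incomparable views. Then some program over $\Ar$ satisfies a one-variable sentence that is false at every state of every system with bounded active domains, and in particular of every finite system.
\end{theorem}
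\begin{proof}
Let $\lA\in V_1\setminus V_2$ and $\lB\in V_2\setminus V_1$. Take no working relations, and let every catalogue be initial. The induced system satisfies
\[
C\big(\forall x(\lA(x)\to K_1\lA(x))\wedge\forall x(\lB(x)\to K_2\lB(x))\wedge\bar K_1(\lA\subsetneq\lB)\wedge\bar K_2(\lB\subsetneq\lA)\big).
\]
Suppose that this holds at a state of a bounded system. In its $\sim$-class choose a state maximising $\max(|\lA|,|\lB|)$, say with $|\lA|\geq|\lB|$. The first and third conjuncts give a state of the class in which $\lB$ is larger still, a contradiction.
\end{proof}

For nested views an abstraction exists. It must leave room, at every level of the chain, for the lists that are not yet visible.

\begin{theorem}\label{th:abs}
Suppose that the views of $\Ar$ form a chain. For every program and every $k$, the induced system $\Sy$ has a subsystem $\Sy'$ over $\gamma\,(|\Con|+2b+k+\rho)$ values that satisfies the same FO-CTLK sentences with $k$ variables and constants in $\Con$.
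\end{theorem}
\begin{proof}
Number the lists $R_1,\dots,R_g$ so that each view is some $W_j=\{R_1,\dots,R_j\}$, $0\leq j\leq g$. Put $t_j=2^{g-j}t$, and choose $U'\supseteq\Con$ with $|U'|=t_0$. Call a catalogue \emph{roomy} if it lists only values of $U'$ and, for every $j$, at least $t_j$ values of $U'$ have empty trace on $W_j$. Let $\Sy'$ be the restriction of $\Sy$ to the states with a roomy catalogue and working data in $U'$. By Lemma~\ref{lem:transfer}, each of these states has a successor in $\Sy'$ and is reachable within $\Sy'$.

Say that a catalogue $\chi$ and a roomy catalogue $\chi'$ \emph{match up to level $j$} if the following holds for all $l\leq j$ and $e\subseteq W_l$: the numbers of values with trace $e$ on $W_l$, counted in $U$ for $\chi$ and in $U'$ for $\chi'$, are equal or both at least $t_l$. They \emph{match} if they match up to level $g$. Any two match up to level $0$.

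\emph{Claim.} If $\chi$ and $\chi'$ match up to level $j$, then either one can be changed on the lists outside $W_j$ so that they match.

We define $R_{l+1}$ for $l=j,\dots,g-1$ in turn, separately on each class of values with a given trace $e$ on $W_l$. If the two corresponding classes have the same size, copy the way in which $R_{l+1}$ splits the class on the unchanged side. Otherwise both have size at least $2t_{l+1}$. Then on the unchanged side one of the two parts has size at least $t_{l+1}$. Call it the main part; for $e=\emptyset$ we can and do choose the part outside $R_{l+1}$. If the other part has size $a$, give its counterpart $\min(a,t_{l+1})$ values, and give all remaining values to the counterpart of the main part. Lists defined in this way on $U$ are finite, and a catalogue defined in this way on $U'$ is roomy. This proves the claim.

Relate a point $p$ of $\Sy$ to a point $p'$ of $\Sy'$, with assignment in $U'$, if they have the same head and their catalogues match. Related points satisfy the same atoms. By Lemma~\ref{lem:transfer}, the relation has the back-and-forth property for successors and variants.

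Now let $V_i=W_j$, and let $p\sim_ip_1=(\chi_1,d_1,\sigma)$. The catalogue $\chi_1$ matches that of $p'$ up to level $j$. So the claim gives a roomy $\chi_1'$ that matches $\chi_1$ and agrees with $p'$ on $W_j$. Choose an injection $f$ of the named values of $p_1$ into $U'$ that carries $\chi_1$-profiles to $\chi_1'$-profiles. Let $Y$ be the set of values of $p$ named by constants, by variables, or in $\D_i$, and let $f_0$ be an isomorphism between the named parts of $p$ and $p'$. On $Y$, both $f$ and $f_0$ preserve traces on $W_j$. Hence some permutation $\xi$ of $U'$ preserves these traces and satisfies $\xi f=f_0$ on $Y$. Put
\[
p_1'=(\chi_1'\circ\xi^{-1},\ \xi f(d_1),\ \xi f\circ\sigma).
\]
This point has the head of $p_1$ and a matching catalogue. It is reachable by Lemma~\ref{lem:transfer}, and $p'\sim_ip_1'$. The opposite direction is symmetric.

The same construction, with $j=0$, $Y=\Con$ and $f_0$ the identity, relates each initial point of either system to an initial point of the other. Thus the relation is a bisimulation for all the relations that interpret FO-CTLK, and the theorem follows by induction on formulas.
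\end{proof}

\section{Decidable Architectures}\label{sec:upper}

Without a finite abstraction we work on $\R$ itself, and show that formulas define periodic sets.

\subsection{Periodic Sets}

Let $\one_c$ be the unit vector for the profile $c$. For $X\subseteq\R$ put $X_h=\{v\mid(h,v)\in X\}$.

\begin{definition}[Periodicity]
Let $T\geq t$ and $P\geq1$. A set $Z$ of count vectors is \emph{$(T,P)$-periodic} if, whenever $v_c\geq T$, we have $v\in Z$ iff $v+P\one_c\in Z$. A set $X\subseteq\R$ is $(T,P)$-periodic if every $X_h$ is.
\end{definition}

Periodicity is kept when $T$ is increased or $P$ is replaced by a multiple. By Lemma~\ref{lem:transfer}, $\R$, the set of initial descriptions, and the sets defined by atoms are $(t,1)$-periodic. Write $Z^i=\{v\mid\pi_iv=\pi_iv'\text{ for some }v'\in Z\}$.

\begin{lemma}\label{lem:per}
\begin{enumerate}
\item If $Z$ is $(T,P)$-periodic, then $Z^i$ is $(\gamma(T+P),P)$-periodic.
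\item If $\sem\varphi$ is $(T,P)$-periodic, then $\sem{\bar K_i\varphi}$ is $(\gamma(T+P),P)$-periodic.
\item Boolean connectives, quantifiers and temporal operators preserve $(T,P)$-periodicity.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $v_c\geq\gamma(T+P)$ and $e=c\cap V_i$. If $e=\emptyset$, then $v$ and $v+P\one_c$ have the same projection. Otherwise, a vector of $Z$ with the same projection as either of them has a coordinate of trace $e$ that is at least $T+P$. Adding or subtracting $P$ there gives a vector of $Z$ with the projection of the other.

(2) The set $\sem{\bar K_i\varphi}_h$ is the intersection of $\R_h$ with the union of the sets $(\sem\varphi_{h'})^i$ for $h'|_i=h|_i$.

(3) These operators are evaluated inside $F_v$. If $v_c\geq T$, then $F_v=F_{v+P\one_c}$, and the arguments hold at the same heads of both.
\end{proof}

It remains to treat common knowledge.

\subsection{Architectures with a Least View}

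\begin{lemma}\label{lem:least}
If $\Ar$ has a least view and $\sem\varphi$ is $(T,P)$-periodic, then $\sem{\bar C\varphi}$ is $(2\gamma^2(T+P),P)$-periodic.
\end{lemma}
\begin{proof}
Let $V_1$ be least. Then $\pi_iv$ determines $\pi_1v$, so $\pi_1$ is constant on each $\sim$-class. For a vector $v$ define a graph $G_v$ on heads: $h$ and $h'$ are adjacent if $(h,y)\sim_i(h',y')$ for some $i,y,y'$ with $\pi_1y=\pi_1v$.

Members of $\R$ with the same head and the same image under $\pi_1$ are $\sim_1$-related. Hence $(h,v)\sim(h',v')$ iff both lie in $\R$, $\pi_1v=\pi_1v'$, and $h,h'$ are connected in $G_v$. So, for $(h,v)\in\R$,
\begin{equation}\label{eq:least}
(h,v)\in\sem{\bar C\varphi}\quad\text{iff}\quad v\in(\sem\varphi_{h'})^1\text{ for some $h'$ connected to $h$ in $G_v$.}
\end{equation}
The set of $v$ for which $h$ and $h'$ are adjacent is the union of the sets $(\R_h\cap(\R_{h'})^i)^1$ over the $i$ with $h|_i=h'|_i$. By Lemma~\ref{lem:per} it is $(\gamma(\gamma(t+1)+1),1)$-periodic, and $(\sem\varphi_{h'})^1$ is $(\gamma(T+P),P)$-periodic. Both thresholds are at most $2\gamma^2(T+P)$.
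\end{proof}

\begin{theorem}\label{th:expspace}
If $\Ar$ has a least view, then $\MC(\Ar)$ is in EXPSPACE. For sentences without $C$, the same holds for every $\Ar$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:per} and~\ref{lem:least}, all subformulas of the input $\varphi$ define $(T,1)$-periodic sets for $T=(4\gamma^2)^{|\varphi|}t$. The auxiliary sets in the last proof are $(T,1)$-periodic too. We evaluate $\varphi$ recursively at all initial descriptions with counts at most $T$, truncating counts at $T$ before each call.

To test $v\in Z^i$ it suffices to try vectors with coordinates at most $\gamma T$. Indeed, the coordinates with non-empty trace are bounded by $\pi_iv$, and the others can be truncated. Quantifiers, temporal operators and condition~\eqref{eq:least} require only enumeration and searches for paths and cycles in $F_v$ and $G_v$. Heads have exponential size and counts have polynomially many bits. By Savitch's theorem each level of the recursion takes exponential space, and the depth is $O(|\varphi|)$.
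\end{proof}

\subsection{Architectures without a 3-Colouring}

Throughout this subsection $\Ar$ is not 3-colourable. We show that $\sim$ is then the reachability relation of a one-counter automaton.

\begin{definition}[Shapes and Mass]
The \emph{shape} of $(h,v)\in\R$ is $\alpha=(h,a)$, where $a=\min(v,t)$. A profile $c$ is \emph{large} in $\alpha$ if $c=\emptyset$ or $a_c=t$. Two large profiles are \emph{linked} if they have the same trace on some view. A large profile is \emph{live} if no path of links joins it to $\emptyset$. The \emph{mass} of $(h,v)$ is $m=\sum_{c\text{ live}}(v_c-t)$, and its \emph{node} is $(\alpha,m)$.
\end{definition}

\begin{lemma}\label{lem:node}
Descriptions with the same node are $\sim$-related.
\end{lemma}
\begin{proof}
The live profiles of a shape are all joined by paths of links. Otherwise two of them, together with $\emptyset$, would form a separated set, contrary to Lemma~\ref{lem:col}.

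Let $c,c'$ be large profiles with the same trace on $V_i$, and let $v_c>t$. Moving one unit from $c$ to $c'$ preserves $\pi_iv$ and the shape, hence also membership in $\R$. (For $c'=\emptyset$ the unit is simply removed.) So the move is a $\sim_i$-step. By such moves we can remove all excess over $t$ from the profiles that are not live, and collect the excess of the live ones in one chosen live profile. The result depends only on the node.
\end{proof}

We may thus speak of $\sim$ between nodes. Let $\mathcal E(\alpha,\beta,i)$ be the set of pairs $(m,m')$ such that some description with node $(\alpha,m)$ is $\sim_i$-related to one with node $(\beta,m')$. Put $w=\gamma t$.

\begin{lemma}\label{lem:edge}
The set $\mathcal E(\alpha,\beta,i)$ is empty, or equals $(m_0,m_0')+\Lambda^*$, where $0\leq m_0,m_0'\leq w$, $\Lambda\subseteq\{(1,0),(0,1),(1,1)\}$, and $\Lambda^*$ is the additive monoid generated by $\Lambda$.
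\end{lemma}
\begin{proof}
Let $\alpha=(h,a)$ and $\beta=(h',a')$. We may assume $h|_i=h'|_i$. As $(h,v)$ runs through the descriptions of shape $\alpha$, the coordinates of $y=\pi_iv$ vary independently. The coordinate $y_e$ takes all values from $(\pi_ia)_e$ upwards if some large profile has trace $e$, and only the value $(\pi_ia)_e$ otherwise.

Let $L_\alpha$ be the set of traces on $V_i$ of the live profiles of $\alpha$. Large profiles with equal traces are linked. So $\emptyset\notin L_\alpha$, and every large profile with trace in $L_\alpha$ is live. Therefore
\[
m=\sum_{e\in L_\alpha}\big(y_e-(\pi_ia)_e\big).
\]
The same statements hold for $\beta$.

Suppose that some $y$ is possible for both shapes. Then the common values of each $y_e$ form either a singleton or a ray, with least element $\max((\pi_ia)_e,(\pi_ia')_e)$. The least elements give the pair $(m_0,m_0')$. Here $m_0\leq\sum_e(\pi_ia')_e\leq w$, and likewise $m_0'\leq w$. Raising $y_e$ by one along a ray adds a fixed vector of $\{0,1\}^2$ to $(m,m')$. Let $\Lambda$ consist of the non-zero vectors that arise in this way.
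\end{proof}

A one-counter automaton with the shapes as control states can follow such a set of edges. It subtracts $m_0$; decrements freely if $(1,0)\in\Lambda$; tests for zero if $(1,1)\notin\Lambda$; increments freely if $(0,1)\in\Lambda$; and adds $m_0'$. Reachability in this automaton is the relation $\sim$ on nodes.

Let $N$ be the number of shapes, which is at most doubly exponential in the input. Put
\[
M=(2N+1)w,\qquad P=(2Nw)!\,.
\]
Note that $t+Nw\leq M$.

\begin{lemma}\label{lem:cyc}
Each shape $\alpha$ is of one of the following two kinds.
\begin{enumerate}
\item \emph{Cyclic:} $(\alpha,m)\sim(\alpha,m+P)$ for every node $(\alpha,m)$ with $m\geq M$.
\item \emph{Rigid:} there are a set $J$ of shapes and integers $\delta_\beta$ $(\beta\in J)$, with $|\delta_\beta|\leq Nw$, such that the $\sim$-class of every node $(\alpha,m)$ with $m\geq M$ is $\{(\beta,m+\delta_\beta)\mid\beta\in J\}$.
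\end{enumerate}
\end{lemma}
\begin{proof}
Call $\alpha$ \emph{loose} if, for some non-empty $\mathcal E(\alpha,\beta,i)$, the set $\Lambda$ contains $(1,0)$, or contains both $(1,1)$ and $(0,1)$. In either case $(\alpha,m)$ and $(\alpha,m+1)$ have a common neighbour for all $m\geq w$.

Form a weighted graph on the shapes. For each non-empty $\mathcal E(\alpha,\beta,i)$ with $\Lambda=\{(1,1)\}$, draw an arc from $\alpha$ to $\beta$ of weight $m_0'-m_0$. At each loose shape draw loops of weights $1$ and $-1$. Every arc has a reverse arc of opposite weight, and weights are at most $w$ in absolute value. For $m>w$ we have:
\begin{itemize}
\item[(a)] an arc from $\alpha$ to $\beta$ of weight $\delta$ gives $(\alpha,m)\sim(\beta,m+\delta)$;
\item[(b)] if $\alpha$ is not loose, every neighbour of $(\alpha,m)$ arises from an arc in this way.
\end{itemize}
For (b), note that $m>m_0$ requires a generator with first coordinate $1$. As $\alpha$ is not loose, this forces $\Lambda=\{(1,1)\}$.

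Suppose that some closed walk at $\alpha$ has length at most $2N$ and weight $\delta\neq0$. Reversing it if necessary, $0<\delta\leq2Nw$, so $\delta$ divides $P$. Starting from mass $m\geq M$, we can apply (a) to each arc of the walk. Thus $(\alpha,m)\sim(\alpha,m+\delta)$ for all $m\geq M$, and $\alpha$ is cyclic.

Otherwise let $J$ be the component of $\alpha$, and let $\delta_\beta$ be the weight of a path from $\alpha$ to $\beta$ with fewer than $N$ arcs. Every arc from $\beta$ to $\beta'$ within $J$ has weight $\delta_{\beta'}-\delta_\beta$, or we would obtain a closed walk as above. In particular, no shape of $J$ is loose. For $m\geq M$ all the numbers $m+\delta_\beta$ exceed $w$. By (a) the nodes $(\beta,m+\delta_\beta)$ lie in the class of $(\alpha,m)$, and by (b) they have no other neighbours. So $\alpha$ is rigid.
\end{proof}

\begin{lemma}\label{lem:ck}
If $\sem\varphi$ is $(T,P)$-periodic, for the $P$ just defined, then $\sem{\bar C\varphi}$ is $(\gamma(T+P)+2M,P)$-periodic.
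\end{lemma}
\begin{proof}
Let $(h,v)\in\R$ and $v_c\geq\gamma(T+P)+2M$. The descriptions $(h,v)$ and $(h,v+P\one_c)$ have the same shape $\alpha$. If $c$ is not live, they have the same node. Otherwise their masses are $m$ and $m+P$, with $m\geq v_c-t\geq M$. If $\alpha$ is cyclic, they lie in the same class.

If $\alpha$ is rigid, their classes consist of the nodes $(\beta,m+\delta_\beta)$ and $(\beta,m+\delta_\beta+P)$ respectively, and $m+\delta_\beta\geq\gamma(T+P)$. A description with one of these two nodes has a live coordinate that is at least $T+P$. Adding or subtracting $P$ there gives a description with the other node, and preserves membership in $\sem\varphi$. So one class meets $\sem\varphi$ iff the other does.
\end{proof}

\begin{theorem}\label{th:aexp}
If $\Ar$ is not 3-colourable, then $\MC(\Ar)$ is in $\AEXP$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:per} and~\ref{lem:ck}, all subformulas of the input $\varphi$ define $(T,P)$-periodic sets for $T=(3\gamma)^{|\varphi|}(t+P+2M)$. The numbers $T$ and $P$ have doubly exponentially many bits. An alternating machine first computes all shapes, the structures $F_v$, and the one-counter automaton, in doubly exponential time. It then chooses universally an initial description with counts below $T+P$, and evaluates $\varphi$ recursively. Before each call it brings all counts below $T+P$ by periodicity.

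Negation exchanges the existential and universal modes. For a quantifier or a temporal operator the machine guesses a head, a path or a lasso in $F_v$, as a witness or a counterexample, and checks each position by a recursive call. For $\bar K_i\psi$ it guesses a neighbour; counts up to $\gamma(T+P)$ suffice.

For $\bar C\psi$ at $(h,v)$ it guesses $(h',v')\in\R$ with counts at most $\gamma(T+P)+2M$. It verifies $(h,v)\sim(h',v')$ by the NP procedure for one-counter reachability, and evaluates $\psi$ at $(h',v')$. To justify the bound, take a witness $(h',v')$ with the least sum of counts, and suppose that $v'_c$ exceeds the bound. Then $(h',v'-P\one_c)$ also satisfies $\psi$. If $c$ is not live, or the shape of the witness is cyclic, this description is in the same class, against minimality. Otherwise the shape is rigid, and $(h,v)$ has mass at least $v'_c-t-Nw>\gamma(T+P)$. This is impossible, since its counts are below $T+P$.

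Each operator costs doubly exponential time and a constant number of alternations.
\end{proof}

\section{Lower Bounds and the Trichotomy}\label{sec:lower}

Both main lower bounds rest on one construction, which makes $\sim$ follow the steps of a counter machine.

\subsection{Simulating Machines by Common Knowledge}

\begin{definition}[Profile Machine]
Let $H$ be a separated set of profiles containing $\emptyset$. An \emph{$H$-machine} $\Ma$ has finitely many control states and finitely many rules $\tau=(q,Z,c,c',q')$. Here $q,q'$ are control states, $Z\subseteq H\setminus\{\emptyset\}$, and $c,c'\in H$ have the same trace on $\Gamma_0$. A \emph{configuration} is a pair $(q,\chi)$, where $\chi$ is a catalogue with all profiles in $H$. If $\chi(u)=c$ and no value has its profile in $Z$, there is a \emph{step} labelled $(\tau,u)$ from $(q,\chi)$ to $(q',\chi[u\mapsto c'])$. Two configurations are \emph{connected} if they are joined by steps taken in either direction.
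\end{definition}

We turn $\Ma$ into a set $\St_\Ma$ of states. The working data of each agent form a \emph{record}, which is a control state or a label $(\tau,u)$. For each configuration $(q,\chi)$, the set $\St_\Ma$ contains the \emph{plain} state $[q,\chi]$, with catalogue $\chi$ and all records equal to $q$. For each step as in the definition, it also contains the states with
\begin{itemize}
\item[(i)] catalogue $\chi$, and each record equal to $q$ or $(\tau,u)$;
\item[(ii)] catalogue $\chi[u\mapsto c'']$ for an arbitrary profile $c''$, and all records equal to $(\tau,u)$;
\item[(iii)] catalogue $\chi[u\mapsto c']$, and each record equal to $q'$ or $(\tau,u)$.
\end{itemize}

\begin{lemma}\label{lem:sim}
Let $n\geq2$. Two plain states are $\sim$-related within $\St_\Ma$ iff their configurations are connected.
\end{lemma}
\begin{proof}
Consider a step from $(q,\chi)$. From $[q,\chi]$, a $\sim_1$-move changes the records of all agents but the first to $(\tau,u)$, and a $\sim_2$-move changes that of the first. Next, for $i=1,\dots,n$, a $\sim_i$-move makes the profile of $u$ agree with $c'$ outside $V_i$. Since $c$ and $c'$ agree on $\Gamma_0$, the profile of $u$ is now $c'$. Two more moves change all records to $q'$.

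For the converse, we assign a configuration to each local state of an agent. If its record is $q$, then all profiles lie in $H$. As $H$ is separated, the view of the agent determines the whole catalogue, and with it a configuration. If its record is $(\tau,u)$, the view determines the catalogue away from $u$ in the same way. With $\tau$, this determines the source of the step, and we assign that configuration.

In any one state of $\St_\Ma$, the configurations assigned to the agents are equal or are the two ends of a step. Each state thus determines a connected component, which can be read off from any single local state. So every $\sim_i$-move preserves it.
\end{proof}

In our applications, control states are instances of a schema over the constants $\{0,1\}$. They are defined by a first-order sentence, and so are the pairs $(q,q')$ that form a rule with a given triple $(Z,c,c')$. A record is stored in two copies of this schema, flags for its kind and for $(Z,c,c')$, and a unary relation for $u$. Unused relations are empty. The definition of $\St_\Ma$ is then a first-order sentence of polynomial size. The working data contain no values other than $0$, $1$ and $u$.

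\subsection{Undecidability}

\begin{theorem}\label{th:undec}
If $\Ar$ is 3-colourable and has no least view, then $\MC(\Ar)$ is undecidable. This holds for $b=1$ and a fixed sentence whose only modal operator is one occurrence of $C$.
\end{theorem}
\begin{proof}
As there is no least view, $n\geq2$ and every view properly contains $\Gamma_0$. We choose counter profiles $c_1,c_2$ and reservoir profiles $o_1,o_2$. If $\Gamma_0=\emptyset$, take $c_1,c_2$ from Lemma~\ref{lem:col}, and $o_1=o_2=\emptyset$. Otherwise take
\[
o_1=\emptyset,\qquad c_1=\Gamma\setminus\Gamma_0,\qquad o_2=\Gamma_0,\qquad c_2=\Gamma .
\]
In both cases $H=\{o_1,o_2,c_1,c_2\}$ is separated, and $o_j$ and $c_j$ agree on $\Gamma_0$.

It is undecidable whether a deterministic two-counter machine halts when started with empty counters (Minsky, 1967). Represent counter $j$ by the number of values of profile $c_j$. An increment becomes a rule $(q,\emptyset,o_j,c_j,q')$, a decrement $(q,\emptyset,c_j,o_j,q')$, and a successful zero test $(q,\{c_j\},\emptyset,\emptyset,q')$. Control states are stored in flags, so $b=1$ suffices. Let $\init$ define $\St_\Ma$, and let $\theta$ be false.

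Let $\mathit{start}$ describe the plain states with the initial control state and empty counters. Let $\mathit{halt}$ describe the plain states with the halting control state. If the counter machine halts, then $\Ma$ can copy its run from a start configuration with enough values of profile $o_2$. Conversely, each step of $\Ma$ is a step of the counter machine. By determinism, one end of a step leads to halting iff the other does. So a start configuration is connected to a halting one only if the machine halts. By Lemma~\ref{lem:sim}, the sentence $\mathit{start}\to C\neg\mathit{halt}$ is true in $\Sy$ iff the machine does not halt.
\end{proof}

\subsection{Hardness for Presburger Arithmetic}

A single counter is still useful. Common knowledge can test the length of a list for divisibility, so the length can store doubly exponentially many bits. Individual knowledge then quantifies over these bits.

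We use the usual relational encoding of Turing machines, as in BLP's Theorem~5.1. A tape of length $2^\kappa$ is stored in $\kappa$-ary relations over $\{0,1\}$, and a computation step is a first-order sentence of size polynomial in $\kappa$ and the machine. With the specification $EF\,\mathit{accept}$, this already shows that $\MC(\Ar)$ is EXPSPACE-hard for every $\Ar$.

\begin{theorem}\label{th:hard}
If $\Ar$ is not 3-colourable and has no least view, then $\MC(\Ar)$ is $\AEXP$-hard, already for $b=3$.
\end{theorem}
\begin{proof}
No view is empty, since an empty view would be least. Also $\Gamma_0=\emptyset$, since otherwise we could colour $\Gamma_0$ with $1$ and the other lists with $2$. There are two different minimal views, say $V_1$ and $V_2$. Choose $\lA\in V_1\setminus V_2$ and $\lB\in V_2\setminus V_1$.

\emph{The source problem.} For a language in $\AEXP$, membership of a given input can be written as
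\[
\exists z_1\,\forall z_2\cdots\exists z_r\ \mathit{Acc}(z_1,\dots,z_r),\qquad z_j\in\{0,1\}^\ell .
\]
Here $r$ is odd and polynomial, $\ell$ is doubly exponential, and $\mathit{Acc}$ is decidable in exponential space given access to the bits of the $z_j$. Indeed, let $z_j$ list the configurations of the $j$-th alternation block. The test $\mathit{Acc}$ finds the first $z_j$ that is not a legal continuation, and accepts iff $j$ is even. If there is none, it accepts iff the computation does. This needs only a constant number of pointers into the $z_j$.

Let the \emph{code} of $m\in\mathbb N$ be the string of $r\ell$ bits whose $i$-th bit says whether the $i$-th prime divides $m$. Every string of this length is a code. So the statement above is equivalent to $\exists m_1\forall m_2\cdots\exists m_r$ followed by $\mathit{Acc}$ of the code of $m_r$, where $m_{j+1}$ ranges over the numbers whose code agrees with that of $m_j$ on the first $j\ell$ bits.

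We keep $m_j$ as $|\lB|$ for odd $j$ and as $|\lA|$ for even $j$. Consider deterministic Turing machines with an oracle that answers whether a number $p\geq1$ divides $|\lA|$, or divides $|\lB|$. For $0\leq j<r$, let $\mathcal T_j$ check that the codes of $|\lA|$ and $|\lB|$ agree on the first $j\ell$ bits. Let $\mathcal T_r$ check $\mathit{Acc}$ on the code of $|\lB|$. The first $r\ell$ primes have exponentially many bits and can be enumerated by trial division. So these machines use space $2^\kappa$, queries included, for a polynomially bounded $\kappa$.

\emph{Divisibility.} The set $H=\{\emptyset,\Gamma\}$ is separated. Let $\Ma$ have the control states $(p,z)$ with $0\leq z<p<2^{2^\kappa}$, stored in binary in two $\kappa$-ary relations. Its rules lead from $(p,z)$ to $(p,(z+1)\bmod p)$, and change one value from profile $\emptyset$ to profile $\Gamma$. They are first-order definable in polynomial size.

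If $m$ is the number of values of profile $\Gamma$, then steps preserve $p$ and $(m-z)\bmod p$. They can always be undone until $m=0$. By Lemma~\ref{lem:sim}, the formula
\[
\mathit{div}=\bar C(\text{the state is plain, $z=0$, and all lists are empty})
\]
therefore holds at a plain state with control $(p,0)$ iff $p$ divides $m$.

\emph{The program.} The initial states are those of $\St_\Ma$ together with the \emph{computing} states. In a computing state the catalogue is arbitrary, and every agent holds a flag $\mathit{comp}$ and the same instance, over $\{0,1\}$, of a schema for configurations of the $\mathcal T_j$. All other working relations are empty. In $\St_\Ma$ the flag is off, so no agent confuses the two kinds of state. One further instance of the schema is called \emph{idle}. The transitions are as follows.
\begin{itemize}
\item An idle state can move to the start configuration of any $\mathcal T_j$.
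\item A configuration moves to its successor. At a query it has two successors, one for each answer. These keep $p$ on the query tape and carry a flag $\mathit{yes}_R$ or $\mathit{no}_R$, where $R\in\{\lA,\lB\}$ is the list concerned.
\item If all lists are equal, a state with such a flag can also move to the plain state of $\St_\Ma$ with control $(p,0)$.
\end{itemize}
All transitions end in initial states, so no other states are reachable.

\emph{Checking the answers.} To apply $\mathit{div}$ to $\lA$, we copy $\lA$ to all lists. Put $\Delta_0=\{\lA\}$ and $\Delta_i=\Delta_{i-1}\cup(\Gamma\setminus V_i)$. Then $\Delta_n=\Gamma$, because $\Gamma_0=\emptyset$. Moreover, each $V_i$ meets $\Delta_{i-1}$. This is clear for $i=1$. For $i>1$ the complement of $\Delta_{i-1}$ lies in $V_1\setminus\{\lA\}$, which contains no view because $V_1$ is minimal.

Let $\mathit{eq}_i$ say that all lists in $\Delta_i$ are equal, and put
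\[
\mathit{test}_\lA=\bar K_1\big(\mathit{eq}_1\wedge\bar K_2\big(\mathit{eq}_2\wedge\cdots\bar K_n\big(\mathit{eq}_n\wedge EX(\neg\mathit{comp}\wedge\mathit{div})\big)\cdots\big)\big).
\]
From a computing state, a $\sim_i$-move keeps the working data and the lists in $V_i$, and may change the other lists arbitrarily. By induction on $i$, moves satisfying $\mathit{eq}_1,\dots,\mathit{eq}_i$ exist, and they leave all lists in $\Delta_i$ equal to the original $\lA$. Hence, just after a query $p$, the formula $\mathit{test}_\lA$ holds iff $p$ divides $|\lA|$. Define $\mathit{test}_\lB$ in the same way, with agents $1$ and $2$ exchanged. Put
\begin{align*}
\mathit{ok}&=\mathit{comp}\wedge\bigwedge_{R\in\{\lA,\lB\}}\big((\mathit{yes}_R\to\mathit{test}_R)\wedge(\mathit{no}_R\to\neg\mathit{test}_R)\big),\\
\mathit{run}_j&=EX\big(\mathit{start}_j\wedge E(\mathit{ok}\Un(\mathit{ok}\wedge\mathit{accept}))\big).
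\end{align*}
Transitions do not change the lists. So $\mathit{run}_j$ holds at an idle state iff $\mathcal T_j$ accepts with the correct oracle answers for $|\lA|$ and $|\lB|$.

\emph{The specification.} From an idle state, $\sim_1$ leads to idle states with the same $\lA$ and any size of $\lB$. Likewise, $\sim_2$ leads to idle states with the same $\lB$ and any size of $\lA$. Put $\Phi_r=\mathit{run}_r$ and, for $j=r,\dots,1$,
\[
\Phi_{j-1}=\begin{cases}\bar K_1(\mathit{run}_{j-1}\wedge\Phi_j)&\text{if $j$ is odd,}\\ K_2(\mathit{run}_{j-1}\to\Phi_j)&\text{if $j$ is even.}\end{cases}
\]
The outer operator of $\Phi_{j-1}$ is exactly the quantifier over $m_j$. So $\mathit{idle}\to\Phi_0$ is true in the induced system iff the input belongs to the language. The program and the sentence are computable in polynomial time.
\end{proof}

\subsection{The Classification}

Theorems~\ref{th:expspace}, \ref{th:aexp}, \ref{th:undec} and~\ref{th:hard}, with the EXPSPACE-hardness noted above, give the main result.

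\begin{theorem}\label{th:main}
Let $\Ar$ be an architecture.
\begin{enumerate}
\item If $\Ar$ has a least view, then $\MC(\Ar)$ is EXPSPACE-complete.
\item If $\Ar$ has no least view and is not 3-colourable, then $\MC(\Ar)$ is $\AEXP$-complete, and so polynomial-time equivalent to Presburger arithmetic.
\item If $\Ar$ has no least view and is 3-colourable, then $\MC(\Ar)$ is undecidable.
\end{enumerate}
\end{theorem}

A simple graph with at least two edges gives an architecture without a least view, with a list for each vertex and an agent for each edge. Since graph 3-colourability is NP-complete (Garey, Johnson \& Stockmeyer, 1976), the boundary is itself hard to recognise.

\begin{corollary}
The set of architectures $\Ar$ for which $\MC(\Ar)$ is undecidable is NP-complete.
\end{corollary}

The boundary is simpler if the logic has a common knowledge operator for every group of agents.

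\begin{corollary}
With common knowledge for all non-empty groups, model checking over $\Ar$ is decidable iff the views that contain at least two lists form a chain.
\end{corollary}
\begin{proof}
Suppose that they form a chain. Then the views of any group either have a least member, or include a view with at most one list and so are not 3-colourable. Lemma~\ref{lem:least} or Lemma~\ref{lem:ck} therefore applies to each group, and the period $P$ does not depend on the group. All subformulas define periodic sets with computable parameters, and the bounded searches of Section~\ref{sec:upper} evaluate them.

Otherwise, take two incomparable views with at least two lists each. If they are disjoint, use two colours within each. If not, give their intersection one colour and all other lists another. Theorem~\ref{th:undec} applies to this group of two agents.
\end{proof}

\section{The Order-to-Cash Scenario Revisited}\label{sec:scen}

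Consider BLP's customer $c$, manufacturer $m$ and supplier $s$, with a bounded number of open orders. We replace their static tables by four lists of product codes. The list $\mathit{Prod}$ holds the products on offer, $\mathit{Prem}$ those for which the customer would pay a premium, $\mathit{Cheap}$ those that the supplier can source cheaply, and $\mathit{Stock}$ those that the manufacturer has in stock. Every choice of the lists gives an initial state. The sentence
\[
AG\,\forall x\,\neg K_s\,\mathit{Prem}(x)
\]
now says that the supplier can never identify a premium product, however long the lists are. It has no occurrence of $C$, so Theorem~\ref{th:expspace} decides it for any distribution of the lists.

For the full logic, small changes of access lead through all four rows of the classification.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
$V_c$ & $V_m$ & $V_s$ & Outcome\\
\hline\hline
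$\mathit{Prod},\mathit{Prem}$ & all four lists & $\mathit{Prod}$ & finite abstractions exist\\
$\mathit{Prod},\mathit{Prem}$ & $\mathit{Prod}$ & $\mathit{Prod},\mathit{Cheap}$ & EXPSPACE-complete; abstraction can fail\\
$\mathit{Prem}$ & $\mathit{Prod},\mathit{Stock}$ & $\mathit{Cheap}$ & equivalent to Presburger arithmetic\\
$\mathit{Prod},\mathit{Prem}$ & $\mathit{Prod},\mathit{Stock}$ & $\mathit{Prod},\mathit{Cheap}$ & undecidable\\
\hline
\end{tabular}
\end{center}

Each outcome refers to the class of all programs over the given views. The last row is an ordinary arrangement: one public list, and one private list for each participant.

\section{Conclusions and Future Work}\label{sec:concl}

We have determined, for every architecture of read-only lists, what remains of BLP's results when only the working data are bounded. The finite abstraction theorem extends exactly to nested views. The EXPSPACE bound extends to architectures with a least view, and to all architectures if common knowledge is not used. Beyond that, verification is decidable exactly when the views cannot be 3-coloured, and it is then as hard as Presburger arithmetic.

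Two questions remain open. The first concerns tables with keys, such as BLP's assignment of budgets to products. Trakhtenbrot's theorem excludes arbitrary binary relations, but not a single function, and we do not know which architectures are decidable there. The second concerns the arity of the working relations. The hardness proofs for the decidable cases let it grow with the input, and we have not determined the exact complexity when it is fixed.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bagheri Hariri, B., Calvanese, D., De Giacomo, G., Deutsch, A., \& Montali, M. (2013). Verification of relational data-centric dynamic systems with external services. In \emph{Proc.\ PODS}.
\item Belardinelli, F., \& Lomuscio, A. (2013). Decidability of model checking non-uniform artifact-centric quantified interpreted systems. In \emph{Proc.\ IJCAI}.
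\item Belardinelli, F., Lomuscio, A., \& Patrizi, F. (2013). Verification of agent-based artifact systems. arXiv:1301.2678. Revised version in \emph{Journal of Artificial Intelligence Research}, 51, 2014. Theorem numbers refer to the 2013 version.
\item Berman, L. (1980). The complexity of logical theories. \emph{Theoretical Computer Science}, 11.
\item Boja\'nczyk, M., Segoufin, L., \& Toru\'nczyk, S. (2013). Verification of database-driven systems via amalgamation. In \emph{Proc.\ PODS}.
\item Calvanese, D., De Giacomo, G., Montali, M., \& Patrizi, F. (2018). First-order $\mu$-calculus over generic transition systems and applications to the situation calculus. \emph{Information and Computation}, 259.
\item Deutsch, A., Hull, R., Patrizi, F., \& Vianu, V. (2009). Automatic verification of data-centric business processes. In \emph{Proc.\ ICDT}.
\item Ferrarotti, F., Van den Bussche, J., \& Virtema, J. (2018). Expressivity within second-order transitive-closure logic. In \emph{Proc.\ CSL}. arXiv:1804.05926.
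\item Finkbeiner, B., \& Schewe, S. (2005). Uniform distributed synthesis. In \emph{Proc.\ LICS}.
\item Garey, M.~R., Johnson, D.~S., \& Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1.
\item G\"oller, S., \& Lohrey, M. (2013). Branching-time model checking of one-counter processes and timed automata. \emph{SIAM Journal on Computing}, 42.
\item Haase, C., Kreutzer, S., Ouaknine, J., \& Worrell, J. (2009). Reachability in succinct and parametric one-counter automata. In \emph{Proc.\ CONCUR}.
\item Lomuscio, A., \& Michaliszyn, J. (2014). Model checking unbounded artifact-centric systems. In \emph{Proc.\ KR}.
\item van der Meyden, R. (1998). Common knowledge and update in finite environments. \emph{Information and Computation}, 140.
\item Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Post, E.~L. (1947). Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12.
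\item Trakhtenbrot, B.~A. (1950). The impossibility of an algorithm for the decision problem on finite classes. \emph{Doklady Akademii Nauk SSSR}, 70.
\end{list}

\end{document}
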